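# Asymmetric Factorization for Symmetric NMF: Exactness Is Hard to Decide, Even at Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric nonnegative matrix factorization (sNMF) approximates a matrix $A$ by $XX^\top$ with $X\ge0$. Its asymmetric relaxation uses $XY^\top$ and the penalty $(\gamma/2)\|X-Y\|_F^2$. We call $\gamma$ exact if every critical point has $X=Y$. Results of Hu et al. imply that every $\gamma>\frac12\|A\|_F$ is exact, and that every $\gamma>0$ is exact at rank one when $A$ is nonnegative or positive semidefinite.

We prove computational limits on improving both results. For symmetric inputs with entries of either sign, at any fixed rank, it is NP-hard to distinguish inputs for which every $\gamma>\epsilon\|A\|_F$ is exact from inputs for which every $\gamma\le(\frac12-\epsilon)\|A\|_F$ leaves all local minimizers with unequal factors. At rank two, it is strongly coNP-hard to decide whether every positive penalty is exact, even for positive definite, completely positive inputs. Unless P = NP, the exactness threshold therefore has no polynomial-time approximation within any factor.

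## 1 Introduction

For a symmetric $A\in\mathbb R^{n\times n}$ and a rank $r$, the sNMF problem is

$$\min_{X\in\mathbb R_+^{n\times r}}\ \tfrac12\|XX^\top-A\|_F^2. \tag{1}$$

The asymmetric Burer–Monteiro factorization (aBMF) introduces a second factor, so that each block subproblem becomes convex:

$$\min_{X,Y\in\mathbb R_+^{n\times r}}\ \mathcal F(X,Y;\gamma)=\tfrac12\|XY^\top-A\|_F^2+\tfrac\gamma2\|X-Y\|_F^2. \tag{2}$$

Problem (2) is a basic case of the framework of Hu et al. [1], which allows transpose-symmetric convex losses and shared convex regularizers. Hardness results for (2) therefore apply to that framework.

**Choosing the penalty.** Large penalties can slow alternating methods, so one wants a small penalty that still forces $X=Y$. Hu et al. ask when the relaxation is exact and give sufficient conditions, noting that these may exceed the smallest sufficient penalty. Without the nonnegativity constraints, one eigenvalue settles the question [2]. It is natural to seek a comparable test for (2), or at least an estimate of the threshold within a constant factor.

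**Limits on exactness guarantees.** We show that neither is computable in polynomial time unless P = NP. For signed inputs, the hardness gap covers almost the whole interval from zero to the bound of [1]. For completely positive inputs, hardness begins at rank two, immediately after the rank-one guarantee of [1]. Table 1 summarizes the results.

Table 1: Exactness at all critical points. The threshold $\gamma^\star$ is the supremum of the inexact penalties.

| Work | Input and factors | Rank | Result |
|---|---|---|---|
| Hu [2] | Symmetric $A$, unconstrained factors | Any | Exact iff $A+2\gamma I\succeq0$ |
| Hu et al. [1] | Symmetric $A$, problem (2) | Any | $\gamma^\star\le\frac12\lVert A\rVert_F$; see (8) |
| Hu et al. [1] | $A\ge0$ or $A\succeq0$, problem (2) | 1 | $\gamma^\star=0$ |
| Theorem 1 | Symmetric $A$, problem (2) | Any fixed | NP-hard to separate $\gamma^\star\le\epsilon\lVert A\rVert_F$ from $\gamma^\star\ge(\frac12-\epsilon)\lVert A\rVert_F$ |
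| Theorem 2 | Completely positive $A\succ0$, problem (2) | 2 | Strongly coNP-hard to decide $\gamma^\star=0$ |

## 2 Related Work

Zhu et al. [3] and Li et al. [4] give sufficient penalties for (2) and raise the possibility that any positive penalty suffices. Hu et al. [1] generalize the sufficient bounds and refute this possibility with an indefinite $2\times2$ matrix. Yang et al. [5] allow weakly convex regularizers. Hu [2] sharpens the pointwise condition and, for unconstrained factors, characterizes exactness for full observations and classifies the binary masks that are exact for every positive semidefinite target. We know of no earlier hardness result for exactness of (2).

Global optimization of sNMF is NP-hard at rank one for signed inputs [6]. Vandaele [7] proves strong NP-hardness at rank two for completely positive inputs, and reports a concurrent proof for rank-two NMF by Colbrook. Our rank-two matrices use the same device as [7]: one dominant coordinate leaves a rank-one residual problem. Exactness requires a different analysis, since we must exclude all unequal critical points, including saddles, uniformly as $\gamma\to0$.

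Hardness of choosing a penalty or big-$M$ constant is known for binary quadratic reformulations [8] and bilevel programs [9]. Our first reduction uses the classical connection between independent sets and copositivity [10, 11].

**Contributions.**

• **An optimal hardness gap.** For signed inputs and every fixed rank, Theorem 1 shows that certifying any constant-factor improvement on $\frac12\|A\|_F$ is hard, even when the true threshold is an arbitrarily small fraction of it.

• **Hardness at rank two.** Theorem 2 shows that the positive-penalty property is strongly coNP-hard for positive definite, completely positive inputs.

• **Structure of unequal critical points.** For positive semidefinite, entrywise positive inputs with a dominant coordinate, Lemma 2 describes every unequal rank-two critical point, with errors independent of $\gamma$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top$. Inequalities and absolute values are entrywise. Row $a$ of $X$ is $X_a$, and column $j$ is $x_j$. The restriction of a vector $c$ to a set $P$ is $c_P$, extended by zeros when needed. A matrix is completely positive if it equals $WW^\top$ for some $W\ge0$.

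## 3 Limits of Penalty Selection

All proofs appear in Appendix A.

### 3.1 Exact Penalties

Put $Z=XY^\top$ and $G=Z-A$. A feasible pair is critical for (2) if

$$M:=GY+\gamma(X-Y)\ge0,\quad N:=G^\top X-\gamma(X-Y)\ge0,\quad \langle M,X\rangle=\langle N,Y\rangle=0. \tag{3}$$

**Definition 1.** *A penalty $\gamma>0$ is* exact *for $(A,r)$ if every critical point has $X=Y$. The threshold $\gamma^\star(A,r)$ is the supremum of the inexact penalties, or zero if there are none.*

The following relations collect the standard calculations of [1, 2, 3].

**Lemma 1.** *At a critical point, let $U=(X+Y)/2$ and $V=(X-Y)/2$. Then $\|x_j\|=\|y_j\|$ for every $j$, and*

$$\gamma(X^\top X-Y^\top Y)=X^\top M-N^\top Y, \tag{4}$$

$$\langle A,Z\rangle=\|Z\|^2+2\gamma\|V\|^2,\qquad \|A\|^2=\|G\|^2+\|Z\|^2+4\gamma\|V\|^2, \tag{5}$$

$$2\gamma\|V\|^2\le\operatorname{tr}(V^\top GV), \tag{6}$$

$$2\gamma\|V\|^2+\operatorname{tr}(V^\top AV)+\|VU^\top\|^2+\|V^\top V\|^2\le\tfrac12\|U^\top V+V^\top U\|^2. \tag{7}$$

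At an unequal critical point, (5) and (6) give $2\gamma\le\|G\|\le\|A\|$. Thus

$$\gamma^\star(A,r)\le\tfrac12\|A\|_F. \tag{8}$$

This is the initialization-based bound of [1, Corollary 1] with $Y_0=0$. By (5), the corresponding sublevel set contains every critical point.

### 3.2 An Optimal Gap for Signed Inputs

**Theorem 1.** *Given a graph on $d$ vertices, an integer $2\le K\le d$, and a rational $\epsilon\in(0,\frac14)$, one can compute in polynomial time a symmetric rational matrix $A$ with the following properties for every $r\ge1$.*

*(i) If the graph has no independent set of size $K$, then $\gamma^\star(A,r)\le\epsilon\|A\|_F$.*

*(ii) Otherwise, for every $0<\gamma\le(\frac12-\epsilon)\|A\|_F$, problem (2) attains its minimum and every local minimizer has $X\ne Y$.*

By (8), the constant $\frac12$ cannot be increased.

### 3.3 Completely Positive Inputs at Rank Two

The matrices in Theorem 1 have negative entries, whereas sNMF is usually applied to nonnegative matrices. For these, the counterexample of [1] extends to a necessary condition.

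**Proposition 1.** *If $A=A^\top\ge0$ and $r\ge2$, then $\gamma^\star(A,r)\ge-\lambda_{\min}(A)/2$.*

Beyond rank one, a nonnegative input with $\gamma^\star=0$ must therefore be positive semidefinite. Our main result shows that the question is intractable within this class.

**Theorem 2.** *Given a graph and an integer $K$, one can compute in polynomial time a positive definite, completely positive matrix $A$ with polynomially bounded positive integer entries such that:*

*(i) If every cut has fewer than $K$ edges, then every $\gamma>0$ is exact for $(A,2)$.*

*(ii) Otherwise, $\gamma=1$ is inexact for $(A,2)$.*

Independent Set and unweighted Max-Cut are NP-complete [12], which gives the following consequences.

**Corollary 1.** *For the inputs of Theorem 2 at rank two, deciding whether a given penalty is exact and deciding whether all positive penalties are exact are both strongly coNP-hard. Unless P = NP:*

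*(i) No polynomial-time algorithm approximates $\gamma^\star(A,2)$ within any finite factor on these inputs.*

*(ii) For fixed $r$ and rational $\epsilon\in(0,\frac14)$, no polynomial-time upper bound on $\gamma^\star(A,r)$, valid for all symmetric $A$, is below $(\frac12-\epsilon)\|A\|_F$ on all nonzero inputs with $\gamma^\star(A,r)\le\epsilon\|A\|_F$.*

**Remark 1.** *These results also concern exact alternating minimization. Its accumulation points from an equal initialization are critical [1, Theorem 2]. Conversely, it reaches any critical point $(X,Y)$ from $(Y,Y)$ in one sweep and stays there, as in [1, Remark 2]. Thus $\gamma$ is exact precisely when every equal initialization yields only equal-factor accumulation points.*

## 4 The Rank-Two Instances

### 4.1 A Dominant Coordinate

Let $H\succeq0$ and $w>0$, with $ww^\top+H$ entrywise positive. Index the first coordinate by $0$ and consider

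$$A=\begin{pmatrix}t^2&tw^\top\\ tw&ww^\top+H\end{pmatrix}. \tag{9}$$

Let $\Omega\ge2$ bound $n$, $\|H\|$, and all $w_a$ and $1/w_a$. The notation $O_\Omega(\cdot)$ hides a factor $\Omega^C$ with $C$ absolute. In particular, this factor does not depend on $t$ or $\gamma$.

**Lemma 2.** *Let $t$ exceed a sufficiently large fixed power of $\Omega$. Suppose some $\gamma>0$ is inexact for $(A,2)$. Then $\gamma\le\|H\|$, and there are $\alpha\ge1$ and $p,q,\mu,\nu\in\mathbb R^{n-1}$ such that $\alpha,p,q=O_\Omega(1)$, $\|p\|<\|q\|$, and $\mu$ has entries of both signs. Up to additive errors $O_\Omega(1/t)$, they satisfy:*

*(a) $\|p\|\|q\|\le3\|H\|$, and $-w/\alpha\le p,q\le\alpha w$.*

*(b) $\mu=(H+\gamma I)q-(\|q\|^2+\gamma)p$ and $\nu=(H+\gamma I)p-(\|p\|^2+\gamma)q$.*

*(c) $p_a=\alpha w_a$ whenever $\mu_a>0$, and $p_a=-w_a/\alpha$ whenever $\mu_a<0$. The same holds for $(q,\nu)$.*

*(d) $|\mu|^\top p+|\nu|^\top q=0$.*

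*(e) With $u=(p+q)/2$ and $v=(p-q)/2\ne0$,*

$$\frac{v^\top Hv}{\|v\|^2}+2\gamma+\|u\|^2+\|v\|^2\le\frac{2(u^\top v)^2}{\|v\|^2}.$$

**Geometric interpretation.** The dominant rows of the two factors nearly share a direction in $\mathbb R^2_+$. Every other row has component approximately $w_a$ in this direction. Nonnegativity confines its orthogonal component to $[-w_a/\alpha,\alpha w_a]$. The remaining problem has rank one and a box constraint of variable shape, and (d) expresses stationarity in that shape.

### 4.2 Encoding Cuts

Let the graph $(\mathcal V,\mathcal E)$ have $d\ge2$ vertices, and assume $1\le K\le d^2$. Orient its edges and let $\partial_a\in\mathbb R^{\mathcal E}$ be the signed incidence vector of vertex $a$. Then $\|\sum_{a\in T}\partial_a\|^2=\operatorname{cut}(T)$.

Set $\delta=1/(C_0d^2)$ for a large even absolute constant $C_0$. Introduce index sets $S=\{o,*\}\cup\mathcal V$ and $F=\{\bullet\}\cup\mathcal E$. Define $c\in\mathbb R^S$ and $\widetilde B,B\in\mathbb R^{F\times S}$ as follows, where $a\in\mathcal V$:

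$$c_o=\delta^{16},\quad c_*=1,\quad c_a=\delta^4,$$

$$\widetilde Be_o=0,\quad \widetilde Be_*=(1,0),\quad \widetilde Be_a=(\tfrac34\delta^4,\delta^3\partial_a),$$

$$B=4\delta^8\beta\widetilde B,\qquad \beta=1-\tfrac12\delta^{14}(K-\tfrac12).$$

For disjoint nonempty $P,Q\subset S$, define the *pattern* $\sigma$ and its score by

$$\sigma=\alpha c_P-\frac{c_Q}\alpha,\quad \alpha=\sqrt{\frac{\|c_Q\|}{\|c_P\|}},\qquad k=\|\sigma\|^2,\qquad R(\sigma)=\frac{\|B\sigma\|^2}{4k^2(1+k)}. \tag{10}$$

**Lemma 3.** *If every cut has fewer than $K$ edges, then $R(\sigma)\le1-\delta^{14}/4$ for every pattern. Otherwise, some pattern has $R(\sigma)\ge1+\delta^{14}/4$ and $k\ge2\delta^{16}$.*

The matrix in Theorem 2 is $\delta^{-32}$ times (9), with

$$H=\begin{pmatrix}L^4I_S+L^2J_S&B^\top\\ B&I_F\end{pmatrix},\qquad w=(c,\,L^5\mathbf 1_F),\qquad L=d^{C_1},\quad t=L^{C_2}. \tag{11}$$

The absolute integer constants $C_0,C_1,C_2$ are chosen sufficiently large, in this order. The proof shows that an unequal critical point forces $p_S$ and $q_S$ near a common pattern. The coordinates in $F$ can then disagree only if its score is at least about one.

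## 5 Conclusion

For signed inputs, certifying an improvement on the Frobenius bound (8) is hard at every rank. For completely positive inputs, exactness is automatic at rank one and strongly coNP-hard at rank two.

These are worst-case results. Theorem 2 concerns all critical points, and its inexact penalty is only an inverse-polynomial fraction of $\|A\|_F$. For completely positive inputs, we leave open the corresponding questions for local minimizers, for a constant relative gap, and for each fixed $r\ge3$.

## A Details for Proofs

### A.1 Proof of Lemma 1

Substituting the definitions of $M$ and $N$ gives (4). Complementarity makes the diagonal of its right-hand side zero, so corresponding columns have equal norms. Also,

$$0=\langle M,X\rangle+\langle N,Y\rangle=2\langle G,Z\rangle+4\gamma\|V\|^2,$$

which gives (5).

The skew part of $G$ is $T=VU^\top-UV^\top$, and its symmetric part is $UU^\top-VV^\top-A$. By (3),

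$$0\ge\tfrac12\langle V,M-N\rangle=2\gamma\|V\|^2+\tfrac12\|T\|^2-\operatorname{tr}(V^\top GV).$$

This proves (6). To obtain (7), substitute

$$\tfrac12\|T\|^2=\|VU^\top\|^2-\operatorname{tr}((U^\top V)^2),$$

$$\operatorname{tr}(V^\top GV)=\|U^\top V\|^2-\|V^\top V\|^2-\operatorname{tr}(V^\top AV).\qquad\square$$

### A.2 Proof of Theorem 1

Let $E$ be the adjacency matrix. Define

$$C=(K-\tfrac12)(I+E)-J,\quad \eta=\frac{\epsilon}{16d^2},\quad g=(1,-\eta\mathbf 1),\quad A=-gg^\top-\eta\,(0\oplus C).$$

Since $\|C\|\le d^2$, the matrix $\Delta=A+e_0e_0^\top$ has norm at most $3\eta d^2\le\epsilon/4$. Hence $1\le\|A\|\le1+\epsilon/4$. A prime will denote deletion of coordinate $0$.

(i) **No independent set of size $K$.** The Motzkin–Straus theorem [10] says that the minimum of $z^\top(I+E)z$ on the unit simplex is the reciprocal of the independence number. Thus $z^\top Cz\ge(\mathbf 1^\top z)^2/(2d)$ for $z\ge0$.

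For $x,y\ge0$, put $u=(x+y)/2$, $v=(x-y)/2$, $\rho=\mathbf 1^\top u'$, and $m=\min(x_0,y_0)$. Since $u_0=m+|v_0|$,

$$-(g^\top x)(g^\top y)\le-m^2+4\eta\rho(m+|v_0|)\le\frac{8\eta^2\rho^2}{\epsilon}+\epsilon v_0^2.$$

Moreover,

$$-\eta\,x'^\top Cy'=-\eta\,u'^\top Cu'+\eta\,v'^\top Cv'\le-\frac{\eta\rho^2}{2d}+\epsilon\|v'\|^2.$$

Because $8\eta^2/\epsilon\le\eta/(2d)$, adding gives $x^\top Ay\le\epsilon\|v\|^2$. Summing over the columns of a critical point and using (5) yields $2\gamma\|V\|^2\le\epsilon\|V\|^2$. Every $\gamma>\epsilon/2$ is therefore exact.

(ii) **An independent set $T$ of size $K$.** The objective is coercive because $\|X\|^2+\|Y\|^2=\|X-Y\|^2+2\operatorname{tr}Z$. It therefore attains its minimum. The stated range of penalties gives $2\gamma<1-\epsilon$.

Suppose $(W,W)$ is a local minimizer. The vector $z=(\eta K,\mathbf 1_T)\ge0$ has $z^\top Az=\eta K/2>0$, so the origin is not a local minimizer and $W\ne0$. If row $0$ of $W$ vanished, a nonzero column $w_j$ would give $M_{0j}=-\eta\mathbf 1^\top w_j'<0$. Hence some column $w$ has $w_0>0$.

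By (5), $\|Z\|^2=\langle A,Z\rangle\le\langle\Delta,Z\rangle$. Thus $\|w\|^2\le\|Z\|\le\epsilon/4$. Replace this column by $w+se_0$ in $X$ and by $w-se_0$ in $Y$. For small $s>0$ the pair is feasible, and the objective changes by

$$s^2(2\gamma+\|w'\|^2-G_{00})+s^4/2.$$

Since $G_{00}\ge1$, this is negative for small $s$, a contradiction. $\square$

### A.3 Proof of Proposition 1

Assume $\lambda_{\min}(A)<0$. Padding with zero rows and columns reduces the claim to $r=2$ and an irreducible diagonal block with this eigenvalue. Let $z>0$ be its unit Perron vector, with eigenvalue $\lambda$, and let $z_-$ be a unit eigenvector for $\lambda_{\min}(A)$. For $s=-\lambda_{\min}(A)-2\gamma>0$, take

$$X=2^{-1/2}\big[\sqrt\lambda z+\sqrt s z_-,\ \sqrt\lambda z-\sqrt s z_-\big],$$

and obtain $Y$ by exchanging the columns. Both factors are positive when $s$ is small. Here $G$ is symmetric, $Gz=0$, and $Gz_-=2\gamma z_-$. Thus $M=N=0$, although $X\ne Y$. Let $s\to0$. $\square$

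### A.4 Proof of Lemma 2

Fix an unequal critical point. Write $\tau=\|H\|$ and $\bar w=(t,w)$. In this proof, $O$ means $O_\Omega$.

(i) **The residual is bounded.** Let $\lambda$ and $z>0$ be the Perron eigenvalue and eigenvector of $A$. Put $\Gamma_X=X^\top X+\gamma I$ and $\Gamma_Y=Y^\top Y+\gamma I$. The inequalities $M^\top z,N^\top z\ge0$ read

$$\Gamma_YX^\top z\ge(\lambda+\gamma)Y^\top z,\qquad \Gamma_XY^\top z\ge(\lambda+\gamma)X^\top z.$$

Both factors are nonzero by Lemma 1. Hence the nonnegative matrix $\Gamma_X\Gamma_Y$ has largest eigenvalue at least $(\lambda+\gamma)^2$.

Let $s_1\ge s_2$ be the two leading singular values of $Z$. The other eigenvalue of $\Gamma_X\Gamma_Y$ is at least $(s_2+\gamma)^2$. This is clear if $s_2=0$. Otherwise $X^\top X\succeq s_2^2(Y^\top Y)^{-1}$, and the scalar inequality $(s_2^2/s+\gamma)(s+\gamma)\ge(s_2+\gamma)^2$ gives $\Gamma_X\succeq(s_2+\gamma)^2\Gamma_Y^{-1}$.

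By (5),

$$\operatorname{tr}(\Gamma_X\Gamma_Y)=\|A\|^2-\|G\|^2+2\gamma\operatorname{tr}Z+2\gamma^2.$$

Using the two eigenvalue bounds and $\operatorname{tr}Z\le s_1+s_2$, we obtain

$$\|G\|^2\le\|A\|^2-\lambda^2+2\gamma(s_1-\lambda).$$

The Eckart–Young theorem gives $\|A\|^2-\lambda^2\le\tau^2$. Thus $s_1\le\|A\|\le\lambda+\tau$. Since $2\gamma\le\|G\|$ by (6), we have $\|G\|^2\le\tau^2+\tau\|G\|$. Consequently,

$$\|G\|\le2\tau,\qquad \gamma\le\tau,\qquad \|Z-\bar w\bar w^\top\|\le3\tau. \tag{12}$$

(ii) **Both columns have active constraints.** If $X^\top X=Y^\top Y$, the right-hand side of (7) vanishes, forcing $V=0$. After exchanging the factors, we may therefore assume $x_1^\top x_2>y_1^\top y_2$. The off-diagonal entries of (4) give

$$x_1^\top M_{\cdot2}-y_2^\top N_{\cdot1}=x_2^\top M_{\cdot1}-y_1^\top N_{\cdot2}>0. \tag{13}$$

There are consequently rows $i,j$ with $X_{i1}M_{i2}>0$ and $X_{j2}M_{j1}>0$. In particular, $X_{i2}=X_{j1}=0$.

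By (12), every row and column of $Z$ is nonzero and makes an angle $O(1/t)$ with $e_0$. Rows $i$ and $j$ are positive multiples of $y_1$ and $y_2$, so these vectors have the same property. The angle between $x_1,x_2$ is smaller than that between $y_1,y_2$, and column $0$ of $Z$ lies in the cone of $x_1,x_2$. Thus all four columns make an angle $O(1/t)$ with $e_0$.

For $l=1,2$, we have $\|x_l\|^2=\|y_l\|^2=\|x_ly_l^\top\|\le\|Z\|=O(t^2)$. It follows that

$$X_0,Y_0>0,\qquad X_0-Y_0=O(1/t),\qquad X_a,Y_a=O(1)\quad(a\ne0).$$

In particular, $M_0=N_0=0$ and $i,j\ne0$.

(iii) **Reduced coordinates.** Write $U_0/\|U_0\|=\zeta=(\cos\theta,\sin\theta)$ and $\zeta^\perp=(\sin\theta,-\cos\theta)$. Since $Z_{00}=t^2+O(1)$, both $X_0$ and $Y_0$ equal $t\zeta+O(1/t)$. The relation $X_{i1}Y_{01}=tw_i+O(1)$ and its analogue for $j$ show that $1/\cos\theta$ and $1/\sin\theta$ are $O(1)$. Exchange the columns if necessary so that $\alpha=\tan\theta\ge1$.

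For $a\ne0$, define

$$p_a=X_a\cdot\zeta^\perp,\quad q_a=Y_a\cdot\zeta^\perp,\quad \mu_a=-M_a\cdot\zeta^\perp,\quad \nu_a=-N_a\cdot\zeta^\perp.$$

The estimates for $Z_{a0}$ and $Z_{0a}$ in (12) give

$$X_a=w_a\zeta+p_a\zeta^\perp+O(1/t),\qquad Y_a=w_a\zeta+q_a\zeta^\perp+O(1/t). \tag{14}$$

Hence $Z_{ab}=w_aw_b+p_aq_b+O(1/t)$ for $a,b\ne0$. Together with (12) and nonnegativity, this proves (a). Taking the $\zeta^\perp$ components of $M_a$ and $N_a$ proves (b), since coordinate $0$ contributes only $O(1/t)$.

No row of $X$ is zero, so at most one entry of $M_a$ is nonzero. Thus $\mu_a>0$ implies $X_{a2}=0$, and $\mu_a<0$ implies $X_{a1}=0$. The same reasoning applies to $Y$, and (14) gives (c). Rows $i,j$ give both signs of $\mu$. Also,

$$|\mu_a|p_a=\sin\theta\cos\theta\,(X_{a1}M_{a2}-X_{a2}M_{a1}).$$

Summing this identity and its analogue for $Y$ proves (d) by (13). Finally, $U_0\cdot\zeta^\perp=0$ gives

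$$\|p\|^2-\|q\|^2=-2\sin\theta\cos\theta\,(x_1^\top x_2-y_1^\top y_2)<0.$$

(iv) **The disagreement inequality.** Let $\rho$ be the norm of $V$ with row $0$ deleted. Equal column norms give $\sum_aU_{al}V_{al}=0$ for $l=1,2$. Hence $V_0=O(\rho/t)$ and $U^\top V=O(\rho)$.

Inequality (7) is invariant under a common rotation of the rows. In the basis $(\zeta,\zeta^\perp)$, write

$$U=[\hat w,(0,u)],\qquad V=[z,\hat v],\qquad \hat w=\bar w+O(1/t),\quad \hat v=(v_0,v).$$

By (7), $\|U_0\|^2\|z\|^2\le\|VU^\top\|^2=O(\rho^2)$. Since $\rho^2\le\|z\|^2+\|v\|^2$, we obtain $\rho=O(\|v\|)$ and $z,v_0=O(\|v\|/t)$. Up to errors $O(\|v\|^2/t)$, it follows that

$$\begin{aligned}
\operatorname{tr}(V^\top AV)&=t^2z_0^2+(\bar w^\top\hat v)^2+v^\top Hv,\\
\|VU^\top\|^2&\ge t^2z_0^2+\|u\|^2\|v\|^2,\\
\tfrac12\|U^\top V+V^\top U\|^2&=2t^2z_0^2+(\bar w^\top\hat v)^2+2(u^\top v)^2.
\end{aligned}$$

Substitute these in (7), use $\|V\|\ge\|v\|$ and $\|V^\top V\|\ge\|v\|^2$, and divide by $\|v\|^2$. This proves (e). $\square$

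### A.5 Proof of Lemma 3

We have $k=2\|c_P\|\|c_Q\|$ and

$$R(\sigma)=\frac{\delta^{16}\beta^2}{\|c_P\|\|c_Q\|(1+k)}\left\|\widetilde B\left(\frac{c_P}{\|c_P\|}-\frac{c_Q}{\|c_Q\|}\right)\right\|^2.$$

If neither set is $\{o\}$, then $\|c_P\|\|c_Q\|\ge\delta^8$. Since $\|\widetilde B\|\le2$, this gives $R\le8\delta^8$.

By symmetry, it remains to consider $Q=\{o\}$. Put $T=P\cap\mathcal V$, and let $\chi\in\{0,1\}$ indicate whether $*\in P$. Then $k\le4\delta^{16}$ and

$$R=\frac{\beta^2}{1+k}\cdot\frac{(\chi+\frac34\delta^8|T|)^2+\delta^{14}\operatorname{cut}(T)}{(\chi+\delta^8|T|)^{3/2}}.$$

If $\chi=0$, then $R\le2d^2\delta^2<\frac12$. If $\chi=1$, then $k\ge2\delta^{16}$, and the terms linear in $\delta^8|T|$ cancel. For an absolute constant $C$,

$$\left|R-1-\delta^{14}\big(\operatorname{cut}(T)-K+\tfrac12\big)\right|\le Cd^4\delta^{16}\le\delta^{14}/4.$$

Every $T\subseteq\mathcal V$ occurs in this last case, which proves both assertions. $\square$

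### A.6 Proof of Theorem 2

We work with the unscaled matrix (9), (11) and take $\Omega=L^6$. Here $O(\cdot)$ hides a polynomial in $d$ that is independent of $L$, $t$, and $\gamma$. In particular, $1/\delta=O(1)$. Note that $\|B\|\le8\delta^8<1$.

Multiplying $(A,\gamma)$ by a positive number multiplies the critical factors by its square root. The matrix $\delta^{-32}A$ has polynomially bounded integer entries. For assertion (ii), it therefore suffices to show that $\gamma=\delta^{32}$ is inexact for $A$.

**Positivity of the input.** For $j\in F$, let $z_j=(0,B^\top e_j,e_j)$. Then

$$A=\frac1{2|F|}\sum_{j\in F}\sum_\pm\big(\bar w\pm\sqrt{|F|}z_j\big)\big(\bar w\pm\sqrt{|F|}z_j\big)^\top+\big(0\oplus(L^4I+L^2J-B^\top B)\oplus0\big).$$

All vectors in the sum are positive, because $Be_o=0$ and $4\sqrt{|F|}\delta^8<\delta^4$. The block $L^4I+L^2J-B^\top B$ is nonnegative and strictly diagonally dominant. It is thus a nonnegative combination of matrices $(e_a+e_b)(e_a+e_b)^\top$. Hence $A$ is entrywise positive and completely positive. Taking Schur complements gives $H\succ0$ and $A\succ0$.

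#### Case 1: every cut has fewer than $K$ edges

Suppose some $\gamma>0$ is inexact, and take the data of Lemma 2. Choose $C_2$ so that every error $O_\Omega(1/t)$ below is smaller than both $1/L$ and $\min_aw_a/(4\alpha)$. Then the entries of $p_S,q_S$ lie in $[-2/\alpha,2\alpha]$. Fix $i,j$ with $\mu_i>0>\mu_j$.

(i) **The multipliers on $F$ vanish.** Suppose $\mu_a\ne0$ or $\nu_a\ne0$ for some $a\in F$. Multiply the corresponding $p_a$ or $q_a$ by whichever of $p_i,p_j$ has the opposite sign. By (c), the product has magnitude at least $L^5\delta^{16}-1$. By (a) and $\|p\|<\|q\|$, its magnitude is $O(L^4)$. This is impossible for large $L$. Thus $\mu_F=\nu_F=0$ and $i,j\in S$.

Put $\rho=p_F^\top q_F$. Take inner products of the $F$ components of (b) with $p_F$ and $q_F$, respectively, and add. Discarding $\gamma\|p_F-q_F\|^2$ and using Cauchy–Schwarz gives

$$2\rho(\rho-1)+\|q_S\|^2\|p_F\|^2+\|p_S\|^2\|q_F\|^2\le p_F^\top Bq_S+q_F^\top Bp_S+O(1/L). \tag{15}$$

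Since $2\rho(\rho-1)\ge-\frac12$ and $\|B\|\le1$, this implies $\|p_S\|\|q_F\|=O(1)$. We have $\|p_S\|\ge p_i\ge c_i/2$, so $q_F=O(1)$.

(ii) **The term $L^4I$ dominates.** Use $\mu_j<0$, $p_j<0$, and $\gamma\le\|H\|=O(L^4)$ in (b):

$$L^2\mathbf 1^\top q_S\le2(L^4+\gamma)/\alpha+O(1).$$

Since $q_S\ge-2/\alpha$, we get $\|q_S\|=O(L^2/\alpha+1)$. Also $\|q_S\|=O(\alpha)$. Together these give $\|p\|<\|q\|=O(L)$, and (e) gives $\gamma=O(L^2)$. Substitution in (b) yields

$$L^{-4}\mu_S=q_S+O(1/L),\qquad L^{-4}\nu_S=p_S+O(1/L). \tag{16}$$

By (d),

$$\sum_{a\in S}\big(|q_a|p_a+|p_a|q_a\big)=O(\alpha/L). \tag{17}$$

(iii) **The coordinates in $S$ form a pattern.** Since $p_i\ge\frac34\alpha c_i$, (16) gives $\nu_i>0$. Hence $q_i\ge\frac34\alpha c_i$, and term $i$ of (17) is at least $\alpha^2c_i^2$. A term is negative only if $p_a,q_a<0$, in which case it is at least $-8$. Therefore $\alpha=O(1)$.

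The endpoints $\alpha c_a$ and $-c_a/\alpha$ now exceed the errors in (16) in magnitude. By (c) and (16), if either of $\mu_a,\nu_a$ is nonzero, the other has the same sign. If both vanish, then $p_a,q_a=O(1/L)$.

Let $P=\{a:\mu_a>0\}$ and $Q=\{a:\mu_a<0\}$. Both sets are nonempty, and (17) becomes $\alpha^2\|c_P\|^2=\alpha^{-2}\|c_Q\|^2+O(1/L)$. For the pattern $\sigma$ of $(P,Q)$, we conclude that

$$p_S=\sigma+O(1/L),\qquad q_S=\sigma+O(1/L),\qquad p,q=O(1).$$

(iv) **The pattern has a large score.** We have $v^\top Hv\ge L^4\|v_S\|^2-2\|v_S\|\|v_F\|+\|v_F\|^2$. Thus (e) first gives $\|v_S\|=O(\|v\|/L^2)$, and then

$$1+\|u\|^2+\|v\|^2\le2\|u_F\|^2+O(1/L).$$

Since $\|u_S\|^2=k+O(1/L)$, we obtain $\rho=\|u_F\|^2-\|v_F\|^2\ge1+k-O(1/L)$. Insert this in (15) and use $\|p_F\|^2+\|q_F\|^2\ge2\|u_F\|^2$:

$$k(1+k)\le u_F^\top B\sigma-k\|u_F\|^2+O(1/L)\le\frac{\|B\sigma\|^2}{4k}+O(1/L).$$

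As $1/k=O(1)$, this says $R(\sigma)\ge1-O(1/L)$. For large $L$, this contradicts Lemma 3. Every positive penalty is therefore exact.

#### Case 2: some cut has at least $K$ edges

We use a standard quantitative perturbation fact. Let $\kappa\ge1$, and suppose that $\Psi(z_0)=0$, $\|D\Psi(z_0)^{-1}\|\le\kappa$, and $\|D^2\Psi\|\le\kappa$ on the ball of radius $1/\kappa$ about $z_0$. If $E$ is continuous there and $\|E\|\le\epsilon\le1/(2\kappa^3)$, then $\Psi+E$ has a zero within $2\kappa\epsilon$ of $z_0$. Indeed, the map $z\mapsto z-D\Psi(z_0)^{-1}(\Psi+E)(z)$ sends the ball of radius $2\kappa\epsilon$ into itself, so Brouwer's theorem applies.

Take the pattern $\sigma$ supplied by Lemma 3, with sets $P,Q$. Put $\gamma=\delta^{32}$ and $S_0=S\setminus(P\cup Q)$.

(i) **An unequal reduced solution.** Consider

$$\varphi=\tfrac12\|pq^\top-H\|^2+\tfrac\gamma2\|p-q\|^2,$$

with $p=q=\alpha c$ on $P$ and $p=q=-c/\alpha$ on $Q$. Its variables are $\alpha>0$ and $p_{S_0},q_{S_0},p_F,q_F$. Divide its derivatives in $(\alpha,p_{S_0},q_{S_0})$ by $-L^4$. The stationarity equations are then a perturbation, of size $O(L^{-2})$ in $C^1$ near the solution below, of

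$$\nabla\big(\alpha^2\|c_P\|^2+\alpha^{-2}\|c_Q\|^2+p_{S_0}^\top q_{S_0}\big)=0,\qquad \nabla_{p_F,q_F}\varphi=0. \tag{18}$$

This system does not involve $L$. Its first part gives $p_S=q_S=\sigma$. For the second part, take $p_F=xb$ and $q_F=yb$, where $b=B\sigma/\|B\sigma\|$ and

$$x+y=\frac{\|B\sigma\|}{k+\gamma},\qquad xy=1+k+2\gamma.$$

These relations imply $(k+y^2)x-y+\gamma(x-y)=\|B\sigma\|$ and the equation with $x,y$ exchanged, as required. The roots are real and distinct, because

$$(x-y)^2\ge4\left(\frac{R(\sigma)}{1+2\delta^{16}}-1\right)\ge\delta^{14}/2.$$

The Jacobian of (18) is block triangular. Its first diagonal block consists of the scalar $8\|c_P\|^2$ and the exchange of $p_{S_0}$ with $q_{S_0}$. Its second splits into matrices

$$\begin{pmatrix}k+\gamma+y^2&s\\ s&k+\gamma+x^2\end{pmatrix},$$

where $s=xy+k+\gamma$ along $b$ and $s=-(1+\gamma)$ on $b^\perp$. Each determinant is at least $(k+\gamma)(x-y)^2$. The inverse Jacobian therefore has norm $O(1)$.

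The perturbation fact gives a critical point of $\varphi$ within $O(L^{-2})$, at which $\|(\nabla^2\varphi)^{-1}\|=O(1)$. Define $\mu,\nu$ there by the formulas in Lemma 2(b). On $S$, both equal $L^4\sigma+O(L^2)$. They are thus at least $1$ on $P$ and at most $-1$ on $Q$. All other coordinates of $p,q$ lie strictly inside $[-w_a/\alpha,\alpha w_a]$, and $p_F\ne q_F$, with margins inverse polynomial in $d$.

(ii) **Lifting to rank two.** Restrict (2) to the face

$$X_{a2}=Y_{a2}=0\quad(a\in P),\qquad X_{a1}=Y_{a1}=0\quad(a\in Q).$$

Write $X_0=t\xi$ and $Y_0=t\eta$, and let $X',Y'$ contain the other rows. Then $\mathcal F=\Phi+\frac12g^\top Wg$, where

$$\Phi=\tfrac12\|X'Y'^\top-ww^\top-H\|^2+\tfrac\gamma2\|X'-Y'\|^2,$$

$$g=(X'\eta-w,\ Y'\xi-w,\ \xi^\top\eta-1,\ \xi-\eta),$$

and $W$ is diagonal with weights $t^2,t^2,t^4,\gamma t^2$ on the four groups. We use the usual multiplier form of a quadratic penalty [13, Section 17.1].

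Within the face, the manifold $g=0$ is locally parametrized by the variables of $\varphi$. In the notation of Appendix A.4, with $\tan\theta=\alpha$, the parametrization is

$$\xi=\eta=\zeta,\qquad X_a=w_a\zeta+p_a\zeta^\perp,\qquad Y_a=w_a\zeta+q_a\zeta^\perp.$$

On this manifold, $\Phi=\varphi$. Step (i) therefore gives a constrained critical point.

At this point, $Dg$ has a right inverse $\mathcal R$ of norm $O_\Omega(1)$. To construct it, solve the last three linearized equations using $(\xi,\eta)$. Then solve each remaining equation using a free entry in its own row, whose coefficient is $\cos\theta$ or $\sin\theta$. Hence there is a multiplier $\lambda=O_\Omega(1)$ with

$$\nabla\Phi+Dg^\top\lambda=0,\qquad g=0. \tag{19}$$

The Jacobian of (19) has an inverse of norm $O_\Omega(1)$. To see this, let $\mathcal L$ be the Hessian of $\Phi+\lambda^\top g$ and $\mathcal T$ the differential of the parametrization, so that $\mathcal T^\top\mathcal L\mathcal T=\nabla^2\varphi$. The linearized system with right-hand side $(b_1,b_2)$ is solved by

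$$\Delta=\mathcal Rb_2+\mathcal T(\nabla^2\varphi)^{-1}\mathcal T^\top(b_1-\mathcal L\mathcal Rb_2),\qquad \Delta_\lambda=\mathcal R^\top(b_1-\mathcal L\Delta).$$

Now replace $g=0$ in (19) by $g=W^{-1}\lambda$. The perturbation has size $O_\Omega(t^{-2})$, so there is a solution within $O_\Omega(t^{-2})$. This solution is stationary for $\mathcal F$ on the face. For large $t$, its free entries remain positive and $X\ne Y$.

It remains to check the derivatives in the entries fixed at zero. At the solution of (19), the gradient of $\Phi+\lambda^\top g$ in the full row $X_a$ has $\zeta^\perp$ component $-\mu_a$, and its free component vanishes. Its other component is therefore $\mu_a/\cos\theta\ge1$ for $a\in P$, and $-\mu_a/\sin\theta\ge1$ for $a\in Q$. The same argument applies to $Y$ and $\nu$. These derivatives remain positive after the perturbation, where they equal the derivatives of $\mathcal F$ because $\lambda=Wg$. Thus (3) holds with $X\ne Y$. $\square$
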